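# A square-root law for the mean number of Walras equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the number of solutions of the Walras equilibrium problem, with the endowments as parameter. There are $l$ goods and $m\ge l$ consumers, whose endowments are independent and uniformly distributed on $[1,2]^l$. The utilities are concave and nondecreasing, possibly nonsmooth, and their relative risk aversion along the diagonal is at most $R$, where $R\ge1$. We count the equilibrium prices at which individual consumption stays below a fixed bound. The largest possible mean of this number has the exact order $(m+R)^{(l-1)/2}$. The bound on consumption can be dropped if the marginal rates of substitution are bounded, or if $m$ is fixed.

**Keywords** Parametric equilibrium problems · Walras equilibrium · Number of solutions · Risk aversion · Monotone maps

**Mathematics Subject Classification (2020)** 91B50 · 49J40 · 49K40 · 60G60

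## 1 Introduction

A basic question about a parametric equilibrium problem is how far the data determine the solution. Bogdan and Kolumbán [4] gave conditions under which the solution map is closed. On a compact space this yields Hadamard well-posedness when the solution is unique. Otherwise, the solutions of perturbed problems are only known to accumulate somewhere in the solution set. One of their applications, following Jofré and Wets [11], is to Walras equilibria, where uniqueness often fails. Our aim is to determine how large the solution set of that problem can be on average.

There are $l\ge2$ goods and $m$ consumers with utilities $u_1,\dots,u_m$ on $\mathbb R^l_+$. Let $\Delta$ be the price simplex and $\mathbf 1=(1,\dots,1)$. The set of parameters is $\Omega=([1,2]^l)^m$, and $\mathbb E$ denotes the mean with respect to Lebesgue measure on $\Omega$. For endowments $\omega=(\omega_1,\dots,\omega_m)\in\Omega$ consider the following problem:

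$(W)_\omega$ Find $p\in\Delta$ and bundles $x_1,\dots,x_m$ such that $\sum_i x_i\le\sum_i\omega_i$ and
$$x_i\ \text{ maximizes }\ u_i\ \text{ on }\ \{x\in\mathbb R^l_+:\ p\cdot x\le p\cdot\omega_i\},\qquad i=1,\dots,m.$$

Let $W(\omega)$ be the set of equilibrium prices $p$. Let $W_\kappa(\omega)$ consist of those for which the bundles can be chosen with $x_i\le\kappa\mathbf 1$ for all $i$. Thus $W_\kappa(\omega)$ contains every equilibrium with $\min_k p_k\ge2/\kappa$, and $W_{2m}=W$. One may ask:

(i) Is the cardinality $\#W(\omega)$ finite for almost every $\omega$?

(ii) Can its mean be bounded by economic characteristics of the consumers alone?

(iii) What is the best such bound?

Question (i) has a long history. Debreu [6] answered it for continuously differentiable demand. Weaker regularity assumptions were treated by Rader [19], Shannon [22] and Páscoa and Werlang [17], and infinitely many goods by Shannon and Zame [23].

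Less is known about (ii) and (iii). For a single endowment, any nonempty compact set of positive prices can be the equilibrium set of an economy with convex preferences [13]. Examples with many equilibria are constructed in [8], and conditions for uniqueness are surveyed in [25]. Balasko [3] showed for a smooth economy that, within a compact set, the endowments with at least $k$ equilibria have measure $O(1/k)$. The constant depends on the given demand functions. For semi-algebraic utilities there are bounds depending on the degrees [12]. Mean numbers of solutions are known for other problems, such as Nash equilibria of random games [14] and random polynomial systems [24].

We answer (ii) and (iii) for $m\ge l$ and for the class $\mathcal U_R$ of concave nondecreasing utilities whose relative risk aversion along the diagonal is at most $R$ (Definition 1). Theorems 1 and 2 show that, for $\kappa\ge3$ and $R\ge1$,
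$$c\,(m+R)^{(l-1)/2}\ \le\ \sup_{u_1,\dots,u_m\in\mathcal U_R}\mathbb E\,\#W_\kappa\ \le\ C\,(m+R)^{(l-1)/2},\tag{1}$$
where $c,C>0$ depend only on $l$ and $\kappa$. The upper bound requires neither differentiability nor a curvature condition. The lower bound is attained by smooth, strictly concave utilities. To our knowledge both estimates are new for smooth economies as well.

The proof of the upper bound starts from the Kac–Rice method [2], which expresses the mean through the Jacobian of the excess demand. This Jacobian has no pointwise bound in $\mathcal U_R$. We dominate its parts by derivatives of bounded monotone maps, whose determinants have bounded integrals (cf. [1]). One of these maps comes from Hildenbrand's argument for the law of demand [9]. The others come from the concavity of the utilities.

Section 2 contains definitions and auxiliary facts. In Sect. 3 we write $(W)_\omega$ as an equilibrium problem whose solutions persist under perturbations for almost every parameter. This reduces the upper bound to smooth data, and it is proved in Sect. 4. Section 5 gives the lower bound and two settings in which (1) holds for the whole set $W$.

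We do not determine the order for $m<l$. Nor do we determine the dependence on $m$ when consumption and the marginal rates of substitution are both unrestricted.

## 2 Definitions and auxiliary results

**Definition 1** For $R\ge1$, let $\mathcal U_R$ be the set of upper semi-continuous, concave, nondecreasing functions $u:\mathbb R^l_+\to\mathbb R\cup\{-\infty\}$, finite in the interior, for which the right derivative of $g(t)=u(t\mathbf 1)$ satisfies
$$0<g'(t)\le2^R\,g'(2t),\qquad t>0.\tag{2}$$

For $g\in C^2$ with $g'>0$, condition (2) follows from the Arrow–Pratt bound $-tg''(t)/g'(t)\le R$.

Put $n=l-1$. We write prices as
$$p(q)=\tfrac1l\mathbf 1+\Big(q_1,\dots,q_n,-\sum_kq_k\Big),$$
and denote by $T\subset\mathbb R^n$ the open simplex on which all components of $p(q)$ are positive. A bundle $x$ has the coordinates $y=(x_k-x_l)_{k\le n}$ and $s=\frac1l\sum_kx_k$. This change of coordinates preserves volume, and $p(q)\cdot x=s+q\cdot y$. The coordinates of $\omega_i$ are $(\eta_i,s_i)$, and the wealth of consumer $i$ is
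$$w_i=s_i+q\cdot\eta_i\in[1,2].$$
The unit vectors are denoted by $e_k$.

The following is a standard consequence of Rademacher's theorem and the area formula.

**Proposition 1** ([7], Chap. 3) *Let $\Theta:\mathbb R^d\to\mathbb R^d$ be locally Lipschitz. For almost every $t$, the map $\Theta$ has an invertible derivative at every point of $\Theta^{-1}(t)$.*

We identify an $n\times n$ matrix $A$ with the 2-form $\sum A_{jk}\,d\xi_j\wedge d\xi'_k$ on $\mathbb R^{2n}$. Such forms commute, and $A\wedge A=0$ if $A$ has rank one. Forms of top degree are identified with numbers in such a way that $A^{\wedge n}=n!\det A$. For any matrix $M_0$, polarization gives
$$A_1\wedge\dots\wedge A_n=\sum_{E\subset\{1,\dots,n\}}(-1)^{n-\#E}\det\Big(M_0+\sum_{j\in E}A_j\Big).\tag{3}$$
We write $\operatorname{sym}A$ for the symmetric part of $A$ and $|A|$ for its operator norm.

**Definition 2** A *control* is a bounded smooth map $\Phi$ from an open subset of $T$ into $\mathbb R^n$ such that
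$$(\Phi(q)-\Phi(q'))\cdot(q-q')\ge|q-q'|^2$$
for all $q,q'$ in its domain. With $H=\operatorname{sym}D\Phi(q)\ge I$, put
$$\mathcal A(\Phi,q)=\{D\Phi(q)\}\cup\{A:\ |H^{-1/2}AH^{-1/2}|\le1\}.$$
For a seminorm $\|\cdot\|$ on $2j$-forms, put
$$\|\Phi\|_q=\sup\{\|A_1\wedge\dots\wedge A_j\|:\ A_1,\dots,A_j\in\mathcal A(\Phi,q)\},$$
and set $\|\Phi\|_q=0$ if $q$ is outside the domain of $\Phi$.

**Lemma 1** *Let $\Phi_1,\dots,\Phi_n$ be controls on an open set $O$, bounded by $K$. Then*
$$\int_O\sup\{|A_1\wedge\dots\wedge A_n|:\ A_j\in\mathcal A(\Phi_j,q)\}\,dq\le C(n,K).$$

*Proof* Use (3) with $M_0=\sum_jD\Phi_j(q)$. Each matrix on the right has the form $M+A$, where $M=M_0+\sum_{j\in E'}D\Phi_j(q)$ for some $E'\subset E$, and $A$ is the sum of the remaining $A_j$, $j\in E$.

Put $H_j=\operatorname{sym}D\Phi_j(q)$ and $H=\operatorname{sym}M\ge\sum_jH_j$. Then
$$|\xi\cdot A\xi'|\le\sum_j|H_j^{1/2}\xi|\,|H_j^{1/2}\xi'|\le|H^{1/2}\xi|\,|H^{1/2}\xi'|,$$
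so $|H^{-1/2}AH^{-1/2}|\le1$. The matrix $H^{-1/2}MH^{-1/2}$ is the identity plus a skew matrix. Its determinant is therefore positive and its inverse has norm at most one. Hence $|\det(M+A)|\le2^n\det M$.

For each of the $2^n$ choices of $E'$, the matrix $M$ is the derivative of an injective smooth map bounded by $2nK$. By a change of variables, $\int_O\det M\,dq$ is at most the volume of the ball of radius $2nK$. □

The next two facts are well known. We include short proofs.

**Lemma 2** *Let $z_1,\dots,z_N$ be independent random vectors in $\mathbb R^n$ with $|z_i|\le K$ and with densities at most one. Then their sum has density at most $C(n,K)N^{-n/2}$.*

*Proof* We may assume $N\ge2$. Let $\chi_i$ be the characteristic function of $z_i$, and let $z_i'$ be an independent copy of $z_i$. The one-dimensional projections of $z_i-z_i'$ have uniformly bounded densities and supports. Thus
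$$1-|\chi_i(\xi)|^2=\mathbb E\big(1-\cos\xi\cdot(z_i-z_i')\big)\ge c\min(|\xi|^2,1).$$
Also $\int|\chi_1\chi_2|\le(2\pi)^n$ by Plancherel's theorem. Splitting the integral at $|\xi|=1$ gives $\int\prod_i|\chi_i|\le CN^{-n/2}$, and Fourier inversion ends the proof. □

**Lemma 3** *Let $f$ be an even log-concave probability density on $\mathbb R^d$ and $P$ a polynomial of degree at most $n$. Then $\int|P|f\ge c(d,n)|P(0)|$.*

*Proof* The set $B=\{f\ge f(0)/2\}$ is bounded, convex and symmetric, with nonempty interior. We have $f\le f(0)$ everywhere, and $f\le2^{-t}f(0)$ outside $tB$ for $t\ge1$. Hence $f(0)\operatorname{vol}B\ge c(d)$.

By John's theorem, $B$ contains a centered ellipsoid of volume at least $c(d)\operatorname{vol}B$. The mean of $|P|$ on this ellipsoid is at least $c(d,n)|P(0)|$. Indeed, a linear change of variables reduces this to the unit ball, where it follows from the equivalence of norms on polynomials of degree at most $n$. □

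## 3 Continuity of the solution mapping

Let $D\subset\mathbb R^d$ be nonempty, compact and convex. Let $G:D\to\mathbb R$ be convex and continuous, and let $F:D\to\mathbb R^d$ be continuous. Denote by $\mathcal S(F,G)$ the solution set of the following equilibrium problem:

$(EP)$ Find $a\in D$ such that $F(a)\cdot(a'-a)+G(a')-G(a)\ge0$ for all $a'\in D$.

Closedness of the solution map does not allow a bound on the number of solutions to pass to the limit. For that we need every solution of the limit problem to be approximated. The proof below combines Minty's parametrization [15], in the form of a normal map [20], with the use of Lipschitz maps in [19,22].

**Proposition 2** *Let $F$ be Lipschitz, and let $L$ be a Lipschitz map from $D$ into the invertible $d\times d$ matrices. For almost every $t\in\mathbb R^d$ the set $\mathcal S(F+Lt,G)$ is finite and has the following property. If $F_j$ are continuous, $G_j$ are convex and continuous, and $F_j\to F+Lt$, $G_j\to G$ uniformly on $D$, then $\mathcal S(F_j,G_j)\to\mathcal S(F+Lt,G)$ in the Hausdorff metric.*

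*Proof* Let $P\xi$ be the minimizer of $G(a)+\frac12|a-\xi|^2$ on $D$. The map $P$ is nonexpansive, and $a=P\xi$ is characterized by
$$(a-\xi)\cdot(a'-a)+G(a')-G(a)\ge0,\qquad a'\in D.\tag{4}$$
Consequently $P$ maps the zeros of
$$\Psi(\xi)=F(P\xi)+L(P\xi)t+\xi-P\xi$$
bijectively onto the solutions.

We have $\Psi(\xi)=L(P\xi)(t-\Theta(\xi))$, where $\Theta(\xi)=-L(P\xi)^{-1}(F(P\xi)+\xi-P\xi)$ is locally Lipschitz. Take $t$ as in Proposition 1. At each zero, $\Psi$ has the invertible derivative $-L(P\xi)D\Theta(\xi)$. So each zero is isolated and has local Brouwer degree $\pm1$. The zero set is compact, hence finite.

Let $P_j$ and $\Psi_j(\xi)=F_j(P_j\xi)+\xi-P_j\xi$ correspond to $(F_j,G_j)$. Adding the inequalities (4) for $P$ and $P_j$ gives $|P_j\xi-P\xi|^2\le2\sup|G_j-G|$. Thus $\Psi_j\to\Psi$ uniformly. By the stability of the degree, every zero of $\Psi$ is a limit of zeros of $\Psi_j$. Hence every solution is a limit of perturbed solutions. Conversely, $D$ is compact and every cluster point of perturbed solutions is a solution. □

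We now put $(W)_\omega$ in this form. The unknowns are the prices and the welfare weights $\lambda_i$ of Negishi [16]; see [10] for a related formulation. Given $\Lambda>1$ and convex functions $\sigma_i(q,\lambda)$, set
$$D=\overline T\times[1,\Lambda]^m,\qquad G=\sum_i\sigma_i(q,\lambda_i),\qquad F_\omega=\Big(\sum_i\eta_i,\ \Big(-\frac{\sigma_i(q,\lambda_i)+s_i+q\cdot\eta_i}{\lambda_i}\Big)_{i\le m}\Big).\tag{5}$$

**Lemma 4** *Let $u_i\in\mathcal U_R$, $\kappa\ge3$ and $\Lambda=2(8\kappa)^{R+1}$. There are convex functions $\sigma_i:\mathbb R^n\times(0,\infty)\to\mathbb R$ such that:*

*(a) $\sigma_i$ is $\kappa\sqrt n$-Lipschitz in $q$, and $|\sigma_i|\le\kappa$ on $\overline T\times[1,\Lambda]$;*

*(b) if $q\in\overline T$ and $U\in\partial_\lambda\sigma_i(q,\lambda)$, then $\lambda U-\sigma_i(q,\lambda)$ is at most $3/4$ for $\lambda=1$ and at least $3$ for $\lambda=\Lambda$;*

*(c) if $p(q)\in W_\kappa(\omega)$, then $(q,\lambda_1,\dots,\lambda_m)\in\mathcal S(F_\omega,G)$ for suitable $\lambda_i$.*

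*Proof* Put $g_i(t)=u_i(t\mathbf 1)$. After an increasing affine transformation of $u_i$ we may assume $g_i(\kappa)=0$ and $g_i(1/2)=-1/4$. Define
$$\sigma_i^0(q,\lambda)=\max_{0\le x\le\kappa\mathbf 1}\big(\lambda u_i(x)-p(q)\cdot x\big),\qquad\sigma_i=\sigma_i^0+(2\lambda/\Lambda-1)_+^2.$$
These functions are convex and have the stated Lipschitz constant. Since $-\kappa\le\sigma_i^0\le0$ for $q\in\overline T$, (a) holds.

At $\lambda=1$ we have $U\le0$, and the choice $x=\mathbf 1/2$ gives $\sigma_i\ge-3/4$. At $\lambda=\Lambda$ the quadratic term contributes $3$ to $\lambda U-\sigma_i$. The contribution of $\sigma_i^0$ is nonnegative, because $\sigma_i^0/\lambda$ is nondecreasing in $\lambda$. This proves (b).

Let $p=p(q)$ be an equilibrium price with bundles $x_i\le\kappa\mathbf 1$. The bundle $\mathbf 1/2$ satisfies the budget constraint strictly, so this constraint has a Lagrange multiplier. The multiplier is positive because $u_i$ has no maximum. If $\lambda_i$ is its reciprocal, then
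$$p\cdot x_i=w_i,\qquad x_i\ \text{ maximizes }\ \lambda_iu_i(x)-p\cdot x\ \text{ on }\mathbb R^l_+.\tag{6}$$
Since $u_i(x_i)\le0$, comparison with $\mathbf 1/2$ gives $\lambda_i\ge2$. Comparison with $2\kappa\mathbf 1$ gives $\lambda_i\le2\kappa/g_i(2\kappa)\le2/g_i'(2\kappa)$. By (2),
$$\tfrac14\le\kappa g_i'(1/2)\le\kappa(8\kappa)^Rg_i'(2\kappa).$$
Therefore $\lambda_i\le\Lambda/2$.

It follows that $\sigma_i(q,\lambda_i)+w_i=\lambda_iu_i(x_i)$, and that $(-y_i,u_i(x_i))$ is a subgradient of $\sigma_i$ at $(q,\lambda_i)$, where $y_i$ is the $y$-coordinate of $x_i$. Adding the resulting subgradient of $G$ to $F_\omega$ gives $(\sum_i(\eta_i-y_i),0)$. Finally, for $q'\in\overline T$,
$$(q'-q)\cdot\sum_i(\eta_i-y_i)=p(q')\cdot\sum_i(\omega_i-x_i)\ge0,$$
which proves (c). □

## 4 The mean number of solutions

Our main result is the following.

**Theorem 1** *Let $l\ge2$ and $\kappa\ge3$. There is a constant $C=C(l,\kappa)$ such that, for all $m\ge l$, $R\ge1$ and $u_1,\dots,u_m\in\mathcal U_R$,*
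$$\mathbb E\,\#W_\kappa\le C\,(m+R)^{(l-1)/2}.$$

The graph of $W_\kappa$ is compact, so $\#W_\kappa$ is a Borel function. We first treat functions $\sigma$ that satisfy the following condition, with constants $K$ and $R\ge1$.

(**S**) The function $\sigma$ is smooth and convex near $\overline T\times[1,\Lambda]$, and $\log\Lambda\le KR$. On this set $\sigma_{\lambda\lambda}>0$, $|\sigma|\le K$ and $|\sigma_q|\le K$. Moreover, $\lambda\sigma_\lambda-\sigma<1$ for $\lambda=1$, and $\lambda\sigma_\lambda-\sigma>2$ for $\lambda=\Lambda$.

Until the proof of Theorem 1, constants $C$ depend only on $l$ and $K$, and all controls are bounded by such a constant.

Put
$$U=\sigma_\lambda,\qquad w=\lambda U-\sigma,\qquad y=-\sigma_q.$$
These play the roles of utility, wealth and demand. Since $\partial w/\partial\lambda=\lambda\sigma_{\lambda\lambda}>0$, condition (**S**) allows us to regard $\lambda$, $U$ and $y$ as smooth functions of $(q,w)\in\overline T\times[1,2]$. A consumer with endowment $(\eta,s)$ has the excess demand
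$$z(q)=y(q,s+q\cdot\eta)-\eta.$$
We put $X=-Dz$ and
$$S=\sigma_{qq}-\frac{\sigma_{q\lambda}\sigma_{q\lambda}^{\top}}{\sigma_{\lambda\lambda}},\qquad b=-\frac{\sigma_{q\lambda}}{\lambda\sigma_{\lambda\lambda}}.$$
By convexity, $S$ is positive semidefinite.

**Lemma 5** *Suppose that (**S**) holds and that the endowment is uniform on $[1,2]^l$. There is a family of controls $\Phi_\tau$, indexed by an interval of length at most $CR$, such that for every $q\in T$:*

*(a) $X=S+bz^\top$, $|z|\le C$, and $z(q)$ has density at most one;*

*(b) $|\operatorname{sym}\mathbb E(bz^\top)|\le C$;*

*(c) $\mathbb E(bb^\top)\le C\int_1^\Lambda\sigma_{qq}(q,\lambda)\,d\lambda/\lambda$;*

*(d) $\mathbb E\|X^{\wedge j}\|\le C\int\|\Phi_\tau\|_q\,d\tau$ for $1\le j\le n$ and every seminorm on $2j$-forms.*

*Proof* Eliminating $d\lambda$ by means of $dU=\sigma_{q\lambda}\cdot dq+\sigma_{\lambda\lambda}d\lambda$, we find
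$$dw=\lambda\,dU+y\cdot dq,\qquad dy=-S\,dq+b\,\lambda\,dU,\qquad d\log\lambda=b\cdot dq+\frac{dU}{\lambda\sigma_{\lambda\lambda}}.\tag{7}$$

(a) For a fixed endowment, $dw=\eta\cdot dq$. Hence $\lambda\,dU=-z\cdot dq$ and $X=S+bz^\top$, which is the Slutsky equation. Clearly $|z|\le K+\sqrt n$. For fixed $q$, the maps $(\eta,s)\mapsto(\eta,w)\mapsto(z,w)$ preserve volume. Since $w\in[1,2]$, the density of $z$ is at most one. Since $\eta\in[-1,1]^n$, the density of $w$ is at most $2^n$.

(b) This is the argument of [9]. For fixed $q$ and $\eta$, the variable $s$ ranges over an interval, and $\partial z/\partial s=b$ by (7). Thus $bz^\top+zb^\top=\partial(zz^\top)/\partial s$. The integral of this expression in $s$ is bounded because $z$ is. It remains to integrate in $\eta$.

(c) For fixed $q$,
$$bb^\top dw=\frac{\sigma_{q\lambda}\sigma_{q\lambda}^\top}{\sigma_{\lambda\lambda}}\,\frac{d\lambda}{\lambda}\le\sigma_{qq}\,\frac{d\lambda}\lambda.$$
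Now use the bound on the density of $w$.

(d) Introduce the variable
$$\tau=\log\lambda+(K+3)\operatorname{arsinh}(\Lambda U).$$
For $w\in[1,2]$ we have $|\lambda U|=|\sigma+w|\le K+2$. Hence $|\tau|\le CR$. Also, at fixed $q$,
$$\mu:=\frac{\partial\tau}{\partial w}\ge\frac{K+3}{\lambda\sqrt{\Lambda^{-2}+U^2}}\ge1.$$
For a given value of $\tau$, consider the open set of those $q\in T$ at which this value is taken for some $w\in(1,2)$. This $w$ is unique and depends smoothly on $q$. On that set define $\Phi_\tau(q)=q-y(q,w)$.

For any two points, convexity of $\sigma$ gives
$$-(y-y')\cdot(q-q')+(U-U')(\lambda-\lambda')\ge0.$$
The variable $\tau$ increases in both $\lambda$ and $U$. If the two points have the same $\tau$, then $(U-U')(\lambda-\lambda')\le0$. So $\Phi_\tau$ is a control.

By (7), $d\tau=b\cdot dq+\mu\lambda\,dU$. Setting $d\tau=0$ in the formula for $dy$, we obtain
$$H:=D\Phi_\tau(q)=I+S+\frac{bb^\top}{\mu}.$$
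In particular $0\le S\le H$, $|H^{-1/2}b|\le\sqrt\mu$ and $|H^{-1/2}z|\le C$. Thus $S$ and $bz^\top/(C\sqrt\mu)$ belong to $\mathcal A(\Phi_\tau,q)$.

Since $bz^\top$ has rank at most one, $X^{\wedge j}=S^{\wedge j}+jS^{\wedge(j-1)}\wedge bz^\top$. Therefore
$$\|X^{\wedge j}\|\le C\sqrt\mu\,\|\Phi_\tau\|_q\le C\mu\,\|\Phi_\tau\|_q,\qquad\tau=\tau(q,w).$$
The right side depends on the endowment only through $w$. As $w$ has bounded density and $\mu\,dw=d\tau$, (d) follows. □

Now let $\sigma_1,\dots,\sigma_m$ satisfy (**S**), and attach the index $i$ to the quantities of consumer $i$.

**Lemma 6** *Let $J\subset\{1,\dots,m\}$, $1\le j\le n$ and $Y=\sum_{i\in J}X_i^{\wedge j}$. There is a measure $\pi$ on a family of controls, of total mass at most $C(m+\sqrt{mR})^j$, such that*
$$\mathbb E\|Y(q)\|\le\int\|\Phi\|_q\,d\pi(\Phi)$$
*for every $q\in T$ and every seminorm on $2j$-forms.*

*Proof* For $j\ge2$, add the estimates of Lemma 5(d). The total mass is at most $CmR$, which suffices.

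Let $j=1$. All sums below are over $i\in J$. Define on $T$
$$\Phi_1(q)=C_1q-\frac1m\sum\mathbb Ez_i(q),\qquad\Phi_2(q)=q+\frac1{mR}\sum\int_1^\Lambda(\sigma_i)_q(q,\lambda)\,\frac{d\lambda}\lambda,$$
and put $H_k=\operatorname{sym}D\Phi_k(q)$. By Lemma 5(a)–(c), for a suitable constant $C_1$,
$$H_1\ge I+\frac1m\sum\mathbb ES_i,\qquad H_2\ge I,\qquad\sum\mathbb E(b_ib_i^\top)\le CmR\,H_2.$$
Both maps are bounded by $C$, and $T$ is convex, so they are controls. We have
$$Y=\sum(S_i-\mathbb ES_i)+m(D\Phi_1-C_1I)+V,\qquad V=\sum\big(b_iz_i^\top-\mathbb E(b_iz_i^\top)\big).$$
The norm of a positive semidefinite matrix is at most its trace. Hence
$$\mathbb E\Big|H_1^{-1/2}\sum S_i\,H_1^{-1/2}\Big|\le nm.$$
Both $D\Phi_1$ and $I$ belong to $\mathcal A(\Phi_1,q)$. So the first two terms of $Y$ have mean seminorm at most $Cm\|\Phi_1\|_q$.

The summands of $V$ are independent and centered. Passing to the Hilbert–Schmidt norm, we get
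$$\mathbb E|H_2^{-1/2}VH_2^{-1/2}|^2\le\sum\mathbb E\big(|H_2^{-1/2}b_i|^2|z_i|^2\big)\le CmR.$$
Thus $\mathbb E\|V\|\le C\sqrt{mR}\,\|\Phi_2\|_q$, and a measure with two atoms has the required property. □

**Proposition 3** *Let $m\ge l$, let $\sigma_1,\dots,\sigma_m$ satisfy (**S**), and put $Z=\sum_iz_i$. Then*
$$\mathbb E\,\#\{q\in T:\ Z(q)=0\}\le C(m+R)^{n/2}.$$

*Proof* For fixed $q$ the map $\omega\mapsto Z(q)$ is a submersion, as one sees by varying $\eta_1$ at constant $w_1$. By the transversality theorem, all zeros of $Z$ are nondegenerate for almost every $\omega$. Let $B_\varepsilon$ be the ball of radius $\varepsilon$ about the origin. The inverse function theorem and Fatou's lemma bound the mean number of zeros by
$$\liminf_{\varepsilon\to0}\frac1{\operatorname{vol}B_\varepsilon}\int_T\mathbb E\big(|\det DZ(q)|\,1_{\{Z(q)\in B_\varepsilon\}}\big)\,dq.\tag{8}$$

Expand $n!\det(-DZ)=(\sum_iX_i)^{\wedge n}$ and group the terms according to which indices coincide. We obtain at most $C$ sums of the form
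$$\sum_{i_1,\dots,i_r\ \text{distinct}}X_{i_1}^{\wedge j_1}\wedge\dots\wedge X_{i_r}^{\wedge j_r},\qquad j_k\ge1,\quad j_1+\dots+j_r=n.\tag{9}$$

We decouple (9) by a random partition, a standard device (see [5]). Put $N=\lfloor m/l\rfloor\ge m/(2l)$. Since $r+1\le l$, we can choose disjoint sets $J_0,\dots,J_r$ of $N$ consumers each. Choose them uniformly at random. Every $r$-tuple of distinct indices lies in $J_1\times\dots\times J_r$ with the same probability, which is at least $(2l)^{-n}$. So the modulus of (9) is at most $(2l)^n$ times the average, over these choices, of
$$|Y_1\wedge\dots\wedge Y_r|,\qquad Y_k=\sum_{i\in J_k}X_i^{\wedge j_k}.$$

Fix a choice. The product does not involve the consumers in $J_0$. Conditionally on all other endowments, Lemmas 2 and 5(a) show that the event $Z(q)\in B_\varepsilon$ has probability at most $Cm^{-n/2}\operatorname{vol}B_\varepsilon$. The corresponding contribution to (8) is therefore at most
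$$Cm^{-n/2}\int_T\mathbb E|Y_1\wedge\dots\wedge Y_r|\,dq.\tag{10}$$

The $Y_k$ are independent. Let $\pi_k$ be the measures given by Lemma 6. Apply that lemma to $Y_1$ with the seminorm $\alpha\mapsto\mathbb E|\alpha\wedge Y_2\wedge\dots\wedge Y_r|$. For fixed $\alpha$, apply it to $Y_2$ with the seminorm $\alpha'\mapsto\mathbb E|\alpha\wedge\alpha'\wedge Y_3\wedge\dots\wedge Y_r|$, and continue in this way. We get
$$\mathbb E|Y_1\wedge\dots\wedge Y_r|\le\int\sup|A_1\wedge\dots\wedge A_n|\;d\pi_1(\Phi_1)\cdots d\pi_r(\Phi_r).$$
In the supremum, $j_k$ of the matrices range over $\mathcal A(\Phi_k,q)$. The integrand is zero unless $q$ lies in all the domains.

The measures $\pi_k$ do not depend on $q$. By Fubini's theorem and Lemma 1, (10) is at most
$$Cm^{-n/2}(m+\sqrt{mR})^n=C(\sqrt m+\sqrt R)^n\le C'(m+R)^{n/2}.\qquad\square$$

*Proof of Theorem 1* Take $\sigma_i$ from Lemma 4. Let $\sigma_{i,j}$ be its mollification at scale $1/j$, plus $\lambda^2/j$. These convex functions converge to $\sigma_i$ locally uniformly. Their gradients along convergent sequences of points are bounded and cluster at subgradients of $\sigma_i$ ([21], Theorem 24.5). By Lemma 4(a),(b), they satisfy (**S**) for large $j$, with $K=K(l,\kappa)$. Let $\mathcal S_j(\omega)$ be the solution set of $(EP)$ with the data (5) built from the $\sigma_{i,j}$.

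Changing $\eta_1$ by $t_0\in\mathbb R^n$ and each $s_i$ by $t_i\in\mathbb R$ changes $F_\omega$ by
$$L(q,\lambda)t=\Big(t_0,\ -\frac{t_1+q\cdot t_0}{\lambda_1},\ -\frac{t_2}{\lambda_2},\dots,-\frac{t_m}{\lambda_m}\Big).$$
The matrix $L$ is invertible and Lipschitz on $D$, and $F_\omega$ is Lipschitz. Apply Proposition 2 for each fixed $(\eta_2,\dots,\eta_m)$. Together with Lemma 4(c) and Fubini's theorem, it gives
$$\#W_\kappa(\omega)\le\liminf_j\#\mathcal S_j(\omega)\quad\text{for almost every }\omega.\tag{11}$$

Let $(q,\lambda_1,\dots,\lambda_m)\in\mathcal S_j(\omega)$, and write $\sigma=\sigma_{i,j}$. The variational inequality in $\lambda_i$ reads
$$(\lambda_i\sigma_\lambda-\sigma-w_i)(\lambda'-\lambda_i)\ge0,\qquad\lambda'\in[1,\Lambda].$$
By (**S**), $\lambda_i$ is not an endpoint. So $\lambda_i\sigma_\lambda-\sigma=w_i$, and $\lambda_i$ is determined by $q$.

If $q\in T$, the inequality in $q$ says that $Z(q)=0$, and Proposition 3 applies. Suppose that $q$ lies in the relative interior of a face of dimension $n'$, where $1\le n'<n$. Restrict the $\sigma_{i,j}$ to this face and omit the goods of price zero. This gives a system of the same kind with $n'+1$ goods, with $K$ changed by a factor depending on $l$. The point $q$ is a zero of its excess demand, so Proposition 3 applies with $n'$ in place of $n$. The vertices contribute at most $l$ solutions.

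Summing over the faces gives $\mathbb E\,\#\mathcal S_j\le C(l,\kappa)(m+R)^{n/2}$. Now (11) and Fatou's lemma complete the proof. □

## 5 The case of oscillating preferences

We show that Theorem 1 is optimal in both $m$ and $R$. We start from an economy whose mean excess demand vanishes on an open set of prices, and add small rapid oscillations to the preferences.

**Theorem 2** *Let $l\ge2$. There is $c=c(l)>0$ with the following property. For all $m\ge l$ and $R\ge1$ there are $u_1,\dots,u_m\in\mathcal U_R$, of class $C^\infty$ and with negative definite Hessians, such that*
$$\mathbb E\,\#W_3\ge c\,(m+R)^{(l-1)/2}.$$

*Proof* It suffices to obtain the lower bounds $cm^{n/2}$ and $cR^{n/2}$ separately.

*Step 1: the utilities.* Let $Q=\{q:\ |q_k|<1/(10l^2)\text{ for all }k\}$ and $N=\lfloor m/l\rfloor$. Choose disjoint groups $J_0,\dots,J_n$ of $N$ consumers each, with $1\in J_0$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to one on $[-1,1]$ and supported in $[-2,2]$. Take $\beta\in\{0,\sqrt R/2\}$, phases $\theta_i\in[0,2\pi]$, and a frequency $\nu$, which will be large in terms of $l$, $m$ and $R$.

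We define expenditure functions on $\overline Q\times\mathbb R$. For $i\in J_k$ with $k\ge1$, let
$$h_i(q,v)=\frac32+(1+q_k)\Big(v-\frac14\log(1+q_k)\Big)+\frac{\chi(v)}{8\nu^2}\cos\big(\nu(q_k+\beta v)+\theta_i\big).$$
Let $h_i=v+\frac14\sum_kq_k$ for $i\in J_0$, and $h_i=v$ for the remaining consumers. For large $\nu$, every $h_i$ is concave in $q$, and
$$0.9\le\partial_vh_i\le1.1,\qquad|\partial_v^2h_i|\le\tfrac R{10}\,\partial_vh_i,\qquad\partial_v^2h_i=0\ \text{ for }|v|\ge2.$$

Let $v_i(q,\cdot)$ be the inverse of $h_i(q,\cdot)$. Choose $\varphi$ with
$$\varphi'(v)=\exp\Big(-\frac R{10}\max\{-2,\min\{v,2\}\}\Big).$$
Then $\varphi''/\varphi'\le\partial_v^2h_i/\partial_vh_i$ almost everywhere, so $\varphi(v_i(q,\cdot))$ is concave. Hence
$$u_i(x)=\min_{q\in\overline Q}\varphi\big(v_i(q,p(q)\cdot x)\big),\qquad x\in\mathbb R^l,\tag{12}$$
is concave and increasing. All its difference quotients in the direction $\mathbf 1$ lie in an interval $[a,a']$ with $a>0$ and
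$$a'/a\le\tfrac{11}9\exp(2R/5)<2^R.\tag{13}$$
Thus $u_i\in\mathcal U_R$.

*Step 2: the demand.* Let $q\in Q$, $w\in[1,2]$ and $v=v_i(q,w)$. No affordable bundle has utility above $\varphi(v)$. A bundle $(y,s)$ reaches this level exactly when $s+q'\cdot y\ge h_i(q',v)$ for all $q'\in\overline Q$. Since $h_i(\cdot,v)$ is smooth and concave, the only affordable bundle with this property is
$$y_i=\nabla_qh_i(q,v),\qquad s=w-q\cdot y_i.$$

For $i\in J_k$ with $k\ge1$, as $\nu\to\infty$ we have $v_i=v_i^0+O(\nu^{-2})$ and $y_i\to y_i^0$ uniformly, where
$$v_i^0=\frac{w-3/2}{1+q_k}+\frac14\log(1+q_k),\qquad y_i^0=\Big(\frac{w-3/2}{1+q_k}-\frac14\Big)e_k.$$
So $|v_i|<1$ and $|y_i|<0.8$ for large $\nu$. For $i\in J_0$ we have $y_i=y_i^0=\frac14\sum_ke_k$, and for the remaining consumers $y_i=y_i^0=0$. In all cases, each component of the bundle differs from $w$ by less than $0.9$. The bundle therefore lies in $(0,3)^l$ and is the demand.

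Put $z_i=y_i-\eta_i$, evaluated at $w=w_i$, and $Z=\sum_iz_i$. Define $z_i^0$ and $Z^0$ likewise. Every zero of $Z$ in $Q$ gives an element of $W_3(\omega)$. The constants $\pm\frac14$ cancel in the sum, so $Z^0(q)$ is a linear function of $\omega-\bar\omega$, where $\bar\omega$ is the center of $\Omega$.

*Step 3: the limit of high frequency.* Write $Z=\tilde Z-\eta_1$ and $Z^0=\tilde Z^0-\eta_1$. The maps $\tilde Z$ and $\tilde Z^0$ do not depend on $\omega_1$. The density of $\eta_1$ is
$$f(\xi)=\big(1-\max\{0,\xi_1,\dots,\xi_n\}+\min\{0,\xi_1,\dots,\xi_n\}\big)_+,$$
which is continuous, even and log-concave. By the area formula,
$$\mathbb E\,\#\{q\in Q:Z(q)=0\}=\int_Q\mathbb E\big(f(\tilde Z(q))\,|\det DZ(q)|\big)\,dq.\tag{14}$$

The gradient of $q\mapsto v_i(q,s_i+q\cdot\eta_i)$ is $-z_i/\partial_vh_i$. Differentiating the demand, we find that $DZ=DZ^0-\frac18V+o(1)$, uniformly in $q$, $\omega$ and the phases. Here the $k$th row of $V$ is
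$$V_k=\sum_{i\in J_k}(\cos\psi_i)\,d_i,\qquad\psi_i=\nu(q_k+\beta v_i^0)+\theta_i,\qquad d_i=e_k-\frac{\beta z_i^0}{1+q_k}.$$

Choose the phases at random, uniformly on $[0,2\pi]$. If $\beta=0$, use one common phase in each group, independently for different groups. If $\beta=\sqrt R/2$, take all phases independent. In both cases the law of $(\psi_i)$ modulo $2\pi$ does not depend on $\nu$, $q$ or $\omega$. Denote the corresponding mean by $\mathbb E_\psi$.

The rows of $V$ are independent and symmetrically distributed. The determinant is affine in each row, and $|\alpha+\alpha'|+|\alpha-\alpha'|\ge2|\alpha'|$. Applying this row by row gives
$$\mathbb E_\psi|\det(DZ^0-\tfrac18V)|\ge8^{-n}\,\mathbb E_\psi|\det V|.$$
As $\nu\to\infty$, the average of (14) over the phases therefore tends to a limit that is at least
$$8^{-n}\int_Q\mathbb E\big(f(\tilde Z^0(q))\,\mathbb E_\psi|\det V|\big)\,dq.\tag{15}$$

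*Step 4: the two lower bounds.* The number $\mathbb Ef(\tilde Z^0(q))$ is the density of $Z^0(q)$ at the origin. This density is even. It is also log-concave, because marginals of log-concave densities are log-concave [18]. So it is largest at the origin. Since $\mathbb E|Z^0(q)|^2\le Cm$, Chebyshev's inequality gives
$$\mathbb Ef(\tilde Z^0(q))\ge cm^{-n/2}.\tag{16}$$

If $\beta=0$, then $V$ is diagonal and $\mathbb E_\psi|\det V|=(2N/\pi)^n$. Hence (15) is at least $cm^{n/2}$.

Let $\beta=\sqrt R/2$. For real numbers $\alpha_i$, Khintchine's inequality gives
$$\mathbb E_\psi\Big|\sum_{i\in J_k}\alpha_i\cos\psi_i\Big|\ge c\Big(\sum\alpha_i^2\Big)^{1/2}\ge cN^{-1/2}\sum|\alpha_i|.$$
Using this for each row in turn, we obtain
$$\mathbb E_\psi|\det V|\ge cN^{-n/2}\sum_{i_1\in J_1,\dots,i_n\in J_n}|\det(d_{i_1},\dots,d_{i_n})|.$$
Each of these $N^n$ determinants is a polynomial of degree at most $n$ in $(\omega_{i_1},\dots,\omega_{i_n})\in\mathbb R^{nl}$. At the center, $z_{i_k}^0=-e_k/4$, so its value there is at least $(\beta/5)^n$.

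Give $(\omega_2,\dots,\omega_m)$ the density on its cube that is proportional to $f(\tilde Z^0(q))$. This density is log-concave and symmetric about the center, and so are its marginals. By Lemma 3 in dimension $nl$, the modulus of each determinant has mean at least $c\beta^n$ for this density. Together with (16), this shows that (15) is at least
$$cN^{n/2}\beta^nm^{-n/2}\ge c'R^{n/2}.$$
In either case we can now fix a large $\nu$ and phases for which (14) has the required lower bound.

*Step 5: smoothing.* Mollify $u_i$ at scale $\delta$ and add $\delta\sum_k\log(1+x_k)$. The new utilities are smooth on $\mathbb R^l_+$ and have negative definite Hessians. They belong to $\mathcal U_R$ for small $\delta$, because the last inequality in (13) is strict.

Their demands are continuous and exhaust the budgets. As $\delta\to0$, they converge to the unique demands of Step 2, locally uniformly in $q\in Q$. For almost every $\omega$ the zeros of $Z$ are nondegenerate, by Sard's theorem applied to $\tilde Z$. Each such zero persists for small $\delta$ by degree theory, with bundles in $(0,3)^l$. By Fatou's lemma, some $\delta$ preserves at least half of the lower bound. □

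### 5.1 Applications

$(A_1)$ For a fixed number of consumers, no restriction on consumption is needed.

**Corollary 1** *Fix $m\ge l\ge2$. There are $c,C>0$, depending only on $l$ and $m$, such that for all $R\ge1$*
$$cR^{(l-1)/2}\le\sup_{u_1,\dots,u_m\in\mathcal U_R}\mathbb E\,\#W\le CR^{(l-1)/2}.$$

*Proof* We have $W_3\subset W=W_{2m}$. Apply Theorems 1 and 2. □

$(A_2)$ We say that the marginal rates of substitution of $u$ are bounded by $M$ if
$$u(x+Mte_k-te_j)\ge u(x)\quad\text{whenever }j\ne k,\ t>0,\ x\ge te_j.$$
Let $\mathcal U_{R,M}$ be the set of $u\in\mathcal U_R$ with this property.

**Corollary 2** *Let $l\ge2$ and $M\ge2$. There are $c,C>0$, depending only on $l$ and $M$, such that for all $m\ge l$ and $R\ge1$*
$$c\,(m+R)^{(l-1)/2}\le\sup_{u_1,\dots,u_m\in\mathcal U_{R,M}}\mathbb E\,\#W\le C\,(m+R)^{(l-1)/2}.$$

*Proof* Let $p$ be an equilibrium price and $j$ a most expensive good, so that $p_j\ge1/l$. All budgets are exhausted, so the market for $j$ clears exactly and some consumer buys this good. For that consumer, (6) gives $Mp_k\ge p_j$ for all $k$. Hence $W=W_{2lM}$, and Theorem 1 applies.

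For the lower bound, note that $2p_k(q)\ge p_j(q)$ on $\overline Q$ for all $j$ and $k$. So the utilities (12) belong to $\mathcal U_{R,2}$, and Steps 1–4 above apply. □

$(A_3)$ Finally, we obtain Balasko's estimate [3] with a constant that is uniform over the class of utilities.

**Corollary 3** *Under the hypotheses of Theorem 1, for every $k\ge1$ the set of $\omega\in\Omega$ with $\#W_\kappa(\omega)\ge k$ has measure at most $C(l,\kappa)(m+R)^{(l-1)/2}/k$.*

*Proof* Apply Markov's inequality to Theorem 1. □
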